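# Sliced Wasserstein distances and the optimal number of projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Wasserstein distance averages one-dimensional transport costs over all directions, but it is evaluated from finitely many projections. We ask how small the error can be with $L$ projections of two arbitrary probability measures on the unit ball of $\mathbb R^d$. Monte Carlo gives $L^{-1/2}$. The best earlier guarantee, $L^{-1/2-1/(d-1)}$, loses its advantage as the dimension grows.

We show that the optimal rate for the sliced $1$-Wasserstein distance is $L^{-1-1/(d-1)}$. It is attained by an unbiased estimator that uses the projected measures along independent uniform directions. The lower bound matches up to a factor $\sqrt{\log L}$ and covers every estimator, even with adaptively chosen directions. The upper bound holds for the $p$-th power of the sliced $p$-Wasserstein distance for all $p\ge1$.

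Up to logarithms, the rate $1/L$ holds with constants that do not grow with $d$. It is also attainable when only the one-dimensional costs are observed. For deterministic rules and $p=1$, we prove that the best exponent valid in all dimensions is $1/2$.

## 1. Introduction

Comparing probability distributions is a basic step in generative modeling, domain adaptation and learning on point clouds. Optimal transport is expensive in high dimension, but on the line it reduces to sorting. The sliced Wasserstein distance [1] exploits this. Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$. The *slice* $\mu_\theta$ of a measure $\mu$ is its image under $x\mapsto\theta\cdot x$. For $p\ge1$, set

$$
S_p(\mu,\nu):=SW_p^p(\mu,\nu)=\int_{\mathbb S}F\,d\sigma,\qquad F(\theta):=W_p^p(\mu_\theta,\nu_\theta).\tag{1}
$$

In practice one draws independent directions $\theta_1,\dots,\theta_L\sim\sigma$ and uses

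$$
S_{p,L}(\mu,\nu):=\frac1L\sum_{l=1}^LF(\theta_l).\tag{2}
$$

The dependence of the error on $L$ is called the *projection complexity* [2]. Many refinements of (2) have been proposed, and their proven exponents tend to $1/2$ as $d$ grows. To our knowledge, the optimal exponent was unknown, as was whether a fixed gain over $1/2$ is possible in all dimensions.

The strongest earlier bound uses only that $F$ is Lipschitz. However, all slices come from one measure of unit mass, so each slice constrains the others. We treat the prediction of unseen slices as a tomography problem with random angles. A multiplicative reconstruction has a bounded *total* squared $L^1$ prediction error, and it serves as a control variate.

Our contributions are as follows.

1. We construct an unbiased estimator of $S_p$ with error $O(L^{-1-1/(d-1)})$ (Theorem 4.5).
2. We prove that this exponent is optimal for $p=1$, and within $1/(d-1)$ of optimal for $p=2$ (Theorem 5.3).
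3. We obtain the rate $1/L$, up to logarithms, with explicit dependence on $d$ (Theorem 4.6), and also from the numbers $F(\theta_l)$ alone (Theorem 4.7).
4. We show that for $p=1$ the average (2) has error $C/\sqrt L$ simultaneously for all pairs of measures, with an absolute constant $C$ (Theorem 3.1).

These results count projections, not arithmetic operations.

### 1.1 Comparison with Existing Results

**Quadrature on the Sphere.** The rate $L^{-1/2}$ for (2) is given in [2]. Alternatives include orthogonal directions [3], quasi-Monte Carlo points [4] and repulsive point processes [5]. See [6] for a survey and [7] for recent work on point clouds. Control variates built from spherical harmonics give exponents up to $\frac12+\frac1{2(d-1)}$ [8]. Nearest-neighbor control variates give $\frac12+\frac1{d-1}$ [9], which cannot be improved for general Lipschitz integrands [10]. Theorem 4.5 gains a factor $\sqrt L$ over this rate in every dimension by using the slices themselves. Theorem 4.7 uses the same information as [9] and has a better exponent for all $d\ge4$.

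**Uniform Guarantees.** Uniform convergence of (2) for $p=2$, over bounded sets of point clouds of a fixed size, is proved in [11]. For unrestricted measures, Lipschitz continuity yields deterministic rules with error of order $L^{-1/(d-1)}$. Theorem 3.1 removes this curse of dimensionality. Quantitative Cramér–Wold inequalities [12, 13] address a different question, since they use all directions.

**Origin of the Tools.** Our update is iterative proportional fitting [14]. The update and its entropy identity appear in projection pursuit density estimation [15, 16], and the same potential underlies private multiplicative weights [17]. Jackson's theorem is used to pass from moments to $W_1$ in [18]. Subtracting an approximation before sampling, and proving randomized lower bounds through a prior, go back to Bakhvalov [10]. Our lower bound uses the ridge polynomials of [19, 20].

**Summary Comparison.** The table gives the rates for $p=1$ and fixed $d$.

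| Reference | Directions | Data used | Upper rate | Lower rate |
|---|---|---|---|---|
| [2] | random | $F(\theta_l)$ | $L^{-1/2}$ | |
| [9] | random | $F(\theta_l)$ | $L^{-\frac12-\frac1{d-1}}$ | |
| This work | random | $F(\theta_l)$ | $L^{-1}\log L$ | $L^{-1-\frac1{d-1}}/\sqrt{\log L}$ |
| This work | random | slices | $L^{-1-\frac1{d-1}}$ | $L^{-1-\frac1{d-1}}/\sqrt{\log L}$ |
| This work | fixed | either | $L^{-1/2}$ | $L^{-\frac12-\frac1{d-1}}$ |

**Organization.** Section 2 fixes the model, and Section 3 treats the plain average. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives examples, and Section 7 states what remains open. The appendices collect the quoted results and two technical lemmas.

**Notations.** The closed unit ball is $B$, the total variation norm is $\|\cdot\|_1$, and relative entropy is $\mathrm{KL}$. A density is identified with its measure. The space $\mathcal H_k\subset L^2(\sigma)$ consists of the homogeneous polynomials of degree $k$, and has dimension $N_k=\binom{k+d-1}{d-1}$. Positive constants $c,C$ may change between lines and depend only on their subscripts.

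## 2. Problem Setting and Main Assumptions

### 2.1 General Framework

Throughout, $d\ge2$, $L\ge2$ and $p\ge1$.

**Assumption 1 (Bounded support).** The measures $\mu,\nu$ belong to the set $\mathcal P$ of Borel probability measures on $B$.

No smoothness is required, and the number of atoms is unrestricted.

**Definition 2.1 (Slice estimator).** A slice estimator selects $\theta_1,\dots,\theta_L$ one at a time, possibly at random and depending on earlier observations. It observes $(\mu_{\theta_l},\nu_{\theta_l})$ after each choice and finally returns a number $\widehat S$. All maps involved are measurable.

### 2.2 Transport on the Line

For a compactly supported signed measure $a$ on $\mathbb R$ with total mass zero, let

$$
\|a\|_*:=\sup_{\mathrm{Lip}(\varphi)\le1}\int\varphi\,da=\int_{\mathbb R}|a((-\infty,t])|\,dt .
$$

Then $W_1(\alpha,\beta)=\|\alpha-\beta\|_*$. In terms of quantile functions, $W_p^p(\alpha,\beta)=\int_0^1|q_\alpha-q_\beta|^p$. Hence, on probability measures on $[-T,T]$, the cost $W_p^p$ is $p(2T)^{p-1}$-Lipschitz in each argument with respect to $W_1$. Define

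$$
D_T(a,b):=\inf_{\alpha,\beta}\Big\{W_p^p(\alpha,\beta)+p(2T)^{p-1}\big(\|a-\alpha\|_*+\|b-\beta\|_*\big)\Big\},\tag{3}
$$

where $\alpha,\beta$ range over probability measures on $[-T,T]$. This extends $W_p^p$ to signed measures of mass one, with the same Lipschitz constant.

### 2.3 Minimax Errors

**Definition 2.2.** The randomized minimax error is

$$
e_p^{\rm ran}(L,d):=\inf_{\widehat S}\ \sup_{\mu,\nu\in\mathcal P}\big(\mathbb E|\widehat S-S_p(\mu,\nu)|^2\big)^{1/2}.
$$

We write $e_p^{\rm val}$ when the estimator may use only the directions and the values $F(\theta_l)$. We write $e_p^{\rm det}$ when it is deterministic and its directions are fixed in advance. Both quantities are at least $e_p^{\rm ran}$.

## 3. Uniform Consistency

We first show that one sample of directions serves all measures at once.

**Theorem 3.1.** For all $d$ and $L$,

$$
\mathbb E\sup_{\mu,\nu\in\mathcal P}|S_{1,L}(\mu,\nu)-S_1(\mu,\nu)|\le\frac C{\sqrt L}.
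$$

In particular, $e_1^{\rm det}(L,d)\le C/\sqrt L$.

*Proof.* By continuity we may restrict the supremum to a countable set. Let $\sigma_L$ be the empirical measure of the directions, and let $\varepsilon_l$ be independent random signs. With $H_t(\theta):=(\mu-\nu)\{x:\theta\cdot x>t\}$,

$$
F(\theta)=\int_0^\infty\big(|H_t(\theta)|+|H_t(-\theta)|\big)\,dt .
$$

By symmetry it suffices to treat the first term. We split its integral at the point $T\ge0$ defined by $e^{-dT^2/2}=\min(1,d/L)$.

**Large thresholds.** We have $0\le\int_T^\infty|H_t(\theta)|\,dt\le\int(\theta\cdot x-T)_+\,d(\mu+\nu)(x)$. By (A1), for every $x\in B$,

$$
\int(\theta\cdot x-T)_+\,d\sigma\le\int_T^\infty e^{-dt^2/2}dt\le\min(1,d/L)\sqrt{\frac{\pi}{2d}}\le\frac2{\sqrt L}.
$$

Symmetrization and contraction [21] give

$$
\mathbb E\sup_{x\in B}\int(\theta\cdot x-T)_+\,d(\sigma_L-\sigma)\le\frac2L\,\mathbb E\Big|\sum_l\varepsilon_l\theta_l\Big|\le\frac2{\sqrt L}.
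$$

So this range contributes at most $C/\sqrt L$.

**Small thresholds.** Fix $0<t<T$ and put $v=e^{-dt^2/2}\ge d/L$. The function $H_t$ is a difference of two mixtures of indicators of caps. Symmetrization and contraction therefore give

$$
\mathbb E\sup_{\mu,\nu}\Big|\int|H_t|\,d(\sigma_L-\sigma)\Big|\le8\,\mathbb E\sup_{x\in B}\Big|\frac1L\sum_l\varepsilon_l\mathbf 1\{\theta_l\cdot x>t\}\Big| .
$$

These caps have measure at most $v$ and VC dimension at most $d+1$. By (A2) and $v\ge d/L$, the right side is at most $C\sqrt{vd/L}\,\log(e/v)$. Integration in $t$ gives at most

$$
C\sqrt{\frac dL}\int_0^\infty e^{-dt^2/4}\Big(1+\frac{dt^2}2\Big)dt\le\frac C{\sqrt L}.\qquad\blacksquare
$$

## 4. Upper Convergence Rates

The first lemma reduces estimation to sequential prediction.

**Lemma 4.1.** Let $\theta_1,\dots,\theta_n\sim\sigma$ be independent. Let $\widehat F_l$ be uniformly bounded functions on $\mathbb S$, with $\widehat F_l$ determined before $\theta_l$ is drawn. Then

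$$
\widehat S:=\frac1n\sum_{l=1}^n\Big(F(\theta_l)-\widehat F_l(\theta_l)+\int\widehat F_l\,d\sigma\Big)\tag{4}
$$

is unbiased for $S_p$, and

$$
\mathbb E|\widehat S-S_p|^2\le\frac1{n^2}\,\mathbb E\sum_{l=1}^n\big(F(\theta_l)-\widehat F_l(\theta_l)\big)^2 .
$$

*Proof.* Given the past, the $l$-th summand has mean $S_p$. Its conditional variance is at most the conditional mean of $(F-\widehat F_l)^2(\theta_l)$. The centered summands are martingale differences, hence orthogonal. $\blacksquare$

The integrals in (4) involve known functions and need no further slices.

To predict the slices of a probability density $f$, we start from a probability density $\rho_0$ and set

$$
\rho_l(x):=\rho_{l-1}(x)\,\frac{f_{\theta_l}(\theta_l\cdot x)}{(\rho_{l-1})_{\theta_l}(\theta_l\cdot x)},\tag{5}
$$

where undefined ratios are zero. This update uses $f$ only through its slice at $\theta_l$.

**Lemma 4.2.** If $\mathrm{KL}(f\|\rho_0)<\infty$, then for every sequence of directions,

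$$
\sum_{l\ge1}\|(f-\rho_{l-1})_{\theta_l}\|_1^2\le2\,\mathrm{KL}(f\|\rho_0).
$$

*Proof.* Suppose that $\mathrm{KL}(f\|\rho_{l-1})<\infty$. By data processing, the relative entropy of the slices is finite too. In particular $f_{\theta_l}\ll(\rho_{l-1})_{\theta_l}$, so $\rho_l$ is a probability density. Taking logarithms in (5) and integrating against $f$ gives

$$
\mathrm{KL}(f\|\rho_l)=\mathrm{KL}(f\|\rho_{l-1})-\mathrm{KL}\big(f_{\theta_l}\,\|\,(\rho_{l-1})_{\theta_l}\big).
$$

Sum over $l$ and apply Pinsker's inequality. $\blacksquare$

Since $\mu$ may be singular, we apply (5) to smoothed versions of it at several scales. Fix $r\in(0,1]$, and put $J=\lceil\log_2L\rceil$ and $r_j=2^{-j-1}r$. Let $X\sim\mu$, and let $\xi_0,\dots,\xi_J$ be uniform on $B$, all independent. For $0\le j\le J$, let $f_j$ be the density of

$$
X+\sum_{i=j}^Jr_i\xi_i .
$$

It is supported in $2B$, and $(f_j)_\theta$ is the convolution of $\mu_\theta$ with a known kernel.

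Run (5) for each $f_j$ from a common density $\rho_0$ on $2B$, and call the iterates $\rho_l^j$. Let $v_j$ be the law of $r_j\,\theta\cdot\xi_j$, which does not depend on $\theta$. We predict the fine part $\mu_\theta-(f_0)_\theta$ of a slice by

$$
\Delta_l(\theta):=\sum_{j=1}^J(\rho^j_{l-1})_\theta*(\delta_0-v_{j-1}).
$$

The analysis uses the following condition, for some $\Lambda\ge1$:

$$
\mathrm{KL}(f_j\|\rho_0)\le\Lambda(j+1),\qquad0\le j\le J.\tag{6}
$$

**Lemma 4.3.** Under (6), for any $n\le L$ directions,

$$
\Big(\sum_{l=1}^n\|\mu_{\theta_l}-(f_0)_{\theta_l}-\Delta_l(\theta_l)\|_*^2\Big)^{1/2}\le3r\sqrt{\Lambda/d}.
$$

*Proof.* Since $(f_{j-1})_\theta=(f_j)_\theta*v_{j-1}$, telescoping gives

$$
\mu_\theta-(f_0)_\theta-\Delta_l(\theta)=\big[\mu_\theta-(f_J)_\theta\big]+\sum_{j=1}^J(f_j-\rho^j_{l-1})_\theta*(\delta_0-v_{j-1}).
$$

For a $1$-Lipschitz $\varphi$ we have $\|\varphi-\varphi*v_j\|_\infty\le r_j\mathbb E|\theta\cdot\xi_j|\le r_j/\sqrt d$. The $\|\cdot\|_*$ norm of the display is thus at most

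$$
\frac{r_J}{\sqrt d}+\frac r{\sqrt d}\sum_{j=1}^J2^{-j}\|(f_j-\rho_{l-1}^j)_\theta\|_1 .
$$

Set $\theta=\theta_l$ and take the $\ell^2$ norm in $l$. By Minkowski's inequality and Lemma 4.2, the result is at most

$$
\frac r{\sqrt d}\Big(\frac12+\sum_{j\ge1}2^{-j}\sqrt{2\Lambda(j+1)}\Big)\le\frac r{\sqrt d}\Big(\frac12+\sqrt{6\Lambda}\Big)\le3r\sqrt{\Lambda/d}.\qquad\blacksquare
$$

A pilot sample allows us to take $r$ small while keeping $\Lambda$ bounded.

**Lemma 4.4.** Let $k\ge1$ and $L_0\ge N_k$. Almost surely, the slices of $\mu$ in $L_0$ independent uniform directions determine all moments of $\mu$ of order at most $k$. From these moments one can construct $\rho_0$ such that (6) holds with $\Lambda=C_d$ and some $r\le\min(1,4d/k)$.

*Proof.* **Moments.** For $j\le k$, the function $\theta\mapsto\int(\theta\cdot x)^jd\mu$ lies in $\mathcal H_j$. Its coefficients are positive multiples of the moments of order $j$, and each slice reveals one of its values. A nonzero element of $\mathcal H_j$ vanishes only on a $\sigma$-null set. So each new direction almost surely lowers the dimension of the subspace vanishing at all previous directions, until that subspace is trivial. Thus $L_0\ge N_j$ values determine the polynomial.

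**Initial density.** Let $m$ be the largest odd integer with $2d(m-1)\le k$, and put $r=1/m$. Then $r\le\min(1,4d/k)$. With the Chebyshev polynomial $T_m$, define

$$
h(s):=\Big(\frac{T_m(s/3)}{ms/3}\Big)^2,\qquad K(z):=\prod_{i=1}^dh(z_i).
$$

Since $m$ is odd, $K$ is a nonnegative polynomial of degree at most $k$. For $s=3\sin\phi$ we have $h(s)=\sin^2(m\phi)/(m\sin\phi)^2$. Therefore $h\ge1/3$ on $[-r,r]$ and $h(s)\le\min(1,9/(ms)^2)$ on $[-3,3]$. In particular $\int_{-3}^3h\le12r$. Let

$$
\rho_0(x):=\frac{\mathbf 1_{2B}(x)}Z\int K(x-y)\,d\mu(y),
$$

where the normalizing constant satisfies $0<Z\le(12r)^d$. This density depends only on moments of order at most $k$.

The noise in the definition of $f_j$ is supported in $rB$ and has density at most $1/\mathrm{vol}(r_jB)$. Hence, for $x\in2B$,

$$
f_j(x)\le\frac{\mu(x+rB)}{\mathrm{vol}(r_jB)}\le\frac{3^dZ\rho_0(x)}{\mathrm{vol}(r_jB)}\le\frac{(72\cdot2^j)^d}{\mathrm{vol}(B)}\,\rho_0(x).
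$$

This implies (6). $\blacksquare$

We now prove the main upper bound.

**Theorem 4.5.** For $L\ge2d$ there is an unbiased slice estimator, using $L$ independent uniform directions, such that

$$
\sup_{\mu,\nu\in\mathcal P}\big(\mathbb E|\widehat S-S_p(\mu,\nu)|^2\big)^{1/2}\le C_{d,p}\,L^{-1-\frac1{d-1}} .
$$

*Proof.* Use $L_0=\lfloor L/2\rfloor$ directions as the pilot sample, and let $k\ge1$ be maximal with $N_k\le L_0$. Then $k\ge c_dL^{1/(d-1)}$. Take $r$ and $\rho_0$ from Lemma 4.4, and label the remaining directions $\theta_1,\dots,\theta_n$, where $n\ge L/2$.

Let $\Pi_k$ be the Jackson operator from (A3). Its adjoint $\Pi_k^*$ acts on signed measures on $[-2,2]$ and preserves total mass. It depends on its argument only through the moments of order at most $k$. The pilot sample gives these moments of $(f_0)_\theta$ for *every* $\theta$. Thus the signed measure

$$
\widehat\mu_l(\theta):=(\rho^0_{l-1})_\theta+\Pi_k^*(f_0-\rho^0_{l-1})_\theta+\Delta_l(\theta)
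$$

has mass one and is known for all $\theta$ before $\theta_l$ is drawn. Its error is

$$
\mu_\theta-\widehat\mu_l(\theta)=(I-\Pi_k^*)(f_0-\rho^0_{l-1})_\theta+\big[\mu_\theta-(f_0)_\theta-\Delta_l(\theta)\big].
$$

By (A3), the first term has $\|\cdot\|_*$ norm at most $(C/k)\|(f_0-\rho^0_{l-1})_\theta\|_1$. Lemmas 4.2 and 4.3 now give, almost surely,

$$
\Big(\sum_{l=1}^n\|\mu_{\theta_l}-\widehat\mu_l(\theta_l)\|_*^2\Big)^{1/2}\le\frac{C\sqrt{2\Lambda}}k+3r\sqrt{\Lambda/d}\le\frac{C_d}k.\tag{7}
$$

Construct $\widehat\nu_l$ in the same way, and put $\widehat F_l(\theta):=D_1(\widehat\mu_l(\theta),\widehat\nu_l(\theta))$. By (3) and (7),

$$
\sum_{l=1}^n(F-\widehat F_l)^2(\theta_l)\le C_{d,p}\,k^{-2}.
$$

Lemma 4.1 bounds the error by $C_{d,p}/(kn)$, which is the claim. $\blacksquare$

Without the pilot sample, the same method gives a bound that is useful in high dimension.

**Theorem 4.6.** For all $d$ and $L$ there is an unbiased slice estimator, using $L$ independent uniform directions, such that

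$$
\sup_{\mu,\nu\in\mathcal P}\big(\mathbb E|\widehat S-S_p(\mu,\nu)|^2\big)^{1/2}\le C_p\,\frac{\log^{p/2}(dL)}{d^{(p-1)/2}\,L}.
$$

*Proof.* Take $r=1$ and let $\rho_0$ be uniform on $2B$. Then $f_j\le2^{d(j+2)}\rho_0$, so (6) holds with $\Lambda=2d$. Put $T^2=2p\log(dL)/d$. Write $[a]_T$ for the image of a measure $a$ under clipping to $[-T,T]$, and set

$$
\widehat\mu_l(\theta):=\big[(\rho^0_{l-1})_\theta+\Delta_l(\theta)\big]_T .
$$

If $a$ has mass zero, then $\|[a]_T\|_*\le\min(\|a\|_*,T\|a\|_1)$. Lemmas 4.2 and 4.3 give

$$
\Big(\sum_{l=1}^L\|[\mu_{\theta_l}]_T-\widehat\mu_l(\theta_l)\|_*^2\Big)^{1/2}\le2T\sqrt d+3\sqrt2\le CT\sqrt d .
$$

Let $\widehat F_l=D_T(\widehat\mu_l,\widehat\nu_l)$ and $F_T(\theta)=W_p^p([\mu_\theta]_T,[\nu_\theta]_T)$. By (3),

$$
\sum_{l=1}^L(F_T-\widehat F_l)^2(\theta_l)\le C_p\,d\,T^{2p}.
$$

Clipping a probability measure clips its quantile function, so

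$$
|F-F_T|(\theta)\le2^p(\mu+\nu)\{x:|\theta\cdot x|>T\}.
$$

By (A1), $L\int(F-F_T)^2d\sigma\le C_pL(dL)^{-p}\le C_p\,d\,T^{2p}$. Lemma 4.1 bounds the error by $C_p\sqrt d\,T^p/L$. $\blacksquare$

For two point masses at distance one, the error of (2) is of order $d^{-p/2}L^{-1/2}$. Theorem 4.6 improves on this once $L$ exceeds $d$ by a polylogarithmic factor.

The exponent $1$ can also be reached without seeing the slices.

**Theorem 4.7.** For all $d$ and $L$, we have $e_p^{\rm val}(L,d)\le C_p\sqrt d\,L^{-1}\log L$.

*Proof.* Divide all integrands in (1) by $p2^{p-1}$, and call the resulting class $\mathcal F$. Its elements take values in $[0,2]$.

**Nets.** Let $0<\tau\le1$. By (A4), every $\mu\in\mathcal P$ is within $\tau/4$ of a uniform measure on $\lceil C\tau^{-2}\rceil$ points, in $W_1$ on every slice. Round these points to a $\tau/4$-net of $B$. Doing this for both measures gives a $\tau$-net $\mathcal F_\tau\subset\mathcal F$ in the supremum norm with

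$$
\log|\mathcal F_\tau|\le Cd\,\tau^{-2}\log(2/\tau).
$$

**Fitting.** Observe $F$ in $n=\lfloor L/2\rfloor$ independent uniform directions, and put $\tau_0=n^{-1/2}$. Let $\widehat F$ be the first element of $\mathcal F_{\tau_0}$ that fits all these values within $\tau_0$.

Fix $\tau=2^i\tau_0\le1$ with $i\ge0$, and take $G\in\mathcal F_\tau$ within $\tau$ of $\widehat F$. The set $\{|G-F|>2\tau\}$ contains $\{|\widehat F-F|>3\tau\}$ and contains no sampled direction. A union bound over $G$ gives

$$
\mathbb P\big(\sigma\{|\widehat F-F|>3\tau\}>s\big)\le|\mathcal F_\tau|e^{-ns}.
$$

Hence $\mathbb E\,\sigma\{|\widehat F-F|>3\tau\}\le(1+\log|\mathcal F_\tau|)/n$. Summing over these dyadic values of $\tau$,

$$
\mathbb E\int(\widehat F-F)^2d\sigma\le9\tau_0^2+\sum_\tau36\tau^2\,\frac{1+\log|\mathcal F_\tau|}n\le\frac{Cd\log^2L}L .
$$

Apply Lemma 4.1 to the remaining directions with $\widehat F_l=\widehat F$. $\blacksquare$

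## 5. Lower Convergence Rates and Optimality

One exact generic slice identifies a member of any finite subset of $\mathcal P$, so a finite packing cannot give a lower bound. We use a continuous family in which each slice reveals only one number.

### 5.1 Lower Minimax Bounds

Let $k$ be the smallest even integer with $k\ge4$ and $N_{k/2}\ge2L$, and write $N=N_k$. Then

$$
k\le C_dL^{1/(d-1)},\qquad N\le C_dL.\tag{8}
$$

Let $\lambda$ be the uniform probability on $B$. Its slices have density $w(t)\propto(1-t^2)^{(d-1)/2}$. Let $U$ be the orthonormal polynomial of degree $k$ for $w$, a positive multiple of the Gegenbauer polynomial $C_k^{d/2}$. For $Y\in\mathcal H_k$, define

$$
P_Y(x):=\sqrt N\int Y(\theta')\,U(\theta'\cdot x)\,d\sigma(\theta').
$$

The next statement is classical [19, 20]. We include a proof to fix the normalization.

**Proposition 5.1.** The slice of $P_Y\lambda$ at $\theta$ has density $N^{-1/2}Y(\theta)U(t)w(t)$. Moreover, $\int P_Y\,d\lambda=0$ and $\|P_Y\|_{L^2(\lambda)}=\|Y\|_{L^2(\sigma)}$.

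*Proof.* A vector $X\sim\lambda$ has the law of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. The Funk–Hecke formula on that sphere [22], together with $C_k^{d/2}(1)=N$, gives

$$
\mathbb E[U(\theta'\cdot X)\mid\theta\cdot X=t]=N^{-1}C_k^{d/2}(\theta\cdot\theta')\,U(t).
$$

Let $Z_j(\theta\cdot\theta')$ be the reproducing kernel of the spherical harmonics of degree $j$ on $\mathbb S$. The Poisson kernel and the Gegenbauer generating function are

$$
\sum_jZ_j(t)z^j=\frac{1-z^2}{(1-2tz+z^2)^{d/2}},\qquad\sum_jC_j^{d/2}(t)z^j=\frac1{(1-2tz+z^2)^{d/2}} .
$$

Thus $C_k^{d/2}=Z_k+Z_{k-2}+\cdots$ is the reproducing kernel of $\mathcal H_k$, and the slice formula follows. Integrating it in $t$ gives $\int P_Y\,d\lambda=0$. Integrating it against $\sqrt N\,Y(\theta)U(t)\,dt\,d\sigma(\theta)$ gives the isometry. $\blacksquare$

**Proposition 5.2.** For any $\theta_1,\dots,\theta_L$ there is $Q\in\mathcal H_k$ that vanishes at these points and satisfies $0\le Q\le1$ and $\int Q\,d\sigma\ge1/2$.

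*Proof.* Let $(Q_i)$ be an orthonormal basis of the subspace of $\mathcal H_{k/2}$ vanishing at the given points. It has at least $N_{k/2}/2$ elements. Put $Q=\sum_iQ_i^2/N_{k/2}$. By rotation invariance, the squares of a full orthonormal basis of $\mathcal H_{k/2}$ sum to $N_{k/2}$ everywhere on $\mathbb S$, so $Q\le1$. $\blacksquare$

**Theorem 5.3.** For $p\in\{1,2\}$,

$$
e_p^{\rm ran}(L,d)\ge\frac{c_d}{\sqrt{\log L}}\,L^{-1-\frac p{d-1}}.
$$

Moreover, $e_1^{\rm det}(L,d)\ge c_d\,L^{-\frac12-\frac1{d-1}}$.

*Proof.* Put $a_1=\|Uw\|_*$ and $a_2=-2\int|t|\,U(t)w(t)\,dt$. Lemma B.1 gives $|a_p|\ge c_dk^{-p}$.

**The prior.** Let $e_1,\dots,e_N$ be an orthonormal basis of $\mathcal H_k$, and set

$$
\psi(\theta)=N^{-1/2}(e_j(\theta))_{j\le N},\qquad b(x)=N^{-1/2}(P_{e_j}(x))_{j\le N}.
$$

Then $|\psi|=1$ and $\int|b|^2d\lambda=1$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and put $Y=g\cdot\psi$, so that $P_Y=g\cdot b$.

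By Bernstein's inequality on great circles, $\psi$ is $2k$-Lipschitz. By the definition of $P_Y$ and Markov's polynomial inequality, $b$ is Lipschitz with constant $\max_{[-1,1]}|U'|\le k^2U(1)\le C_dk^{2+d/2}$. Lemma B.2 and (8) thus provide $M\le C_d\sqrt{\log L}$ such that the event

$$
\mathcal E:=\{|Y|\le M\text{ on }\mathbb S,\ \ |P_Y|\le M(1+|b|)\text{ on }B\}
$$

has probability at least $3/4$.

Since $k$ is even, the constant $1$ belongs to $\mathcal H_k$. Define

$$
\bar\mu:=\frac{1+|b|+|P_1|}Z\,\lambda,\qquad\mu^g:=\bar\mu+\frac{P_1+P_Y/M}Z\,\lambda,
$$

where $Z\le3$ normalizes $\bar\mu$. On $\mathcal E$ we have $\mu^g\in\mathcal P$. By Proposition 5.1,

$$
\mu^g_\theta=\bar\mu_\theta+\frac{1+Y(\theta)/M}{Z\sqrt N}\,Uw.\tag{9}
$$

**The target is affine in $Y$.** For $p=1$, take $\nu=\bar\mu$ and $\chi=1$. On $\mathcal E$ the coefficient of $Uw$ in (9) is nonnegative, so $F(\theta)$ equals this coefficient times $a_1$.

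For $p=2$, fix a unit vector $u$, and take $\nu=\frac12(\delta_u+\delta_{-u})$ and $\chi(\theta)=|\theta\cdot u|$. The measure $\mu^g$ is symmetric because $k$ is even. Hence, on $\mathcal E$, we have $F(\theta)=\int(|t|-\chi(\theta))^2d\mu^g_\theta(t)$. The polynomial $U$ is orthogonal to $1$ and $t^2$, so only the cross term depends on $Y$.

In both cases there is a constant $s_0$, independent of $g$, such that on $\mathcal E$

$$
S_p(\mu^g,\nu)=I(g):=s_0+\frac{a_p}{ZM\sqrt N}\int\chi Y\,d\sigma .
$$

**The posterior.** Fix an estimator and its internal randomness, and extend it measurably to signed slices in any way. By (9), its $l$-th observation is a function of $\theta_l$ and $g\cdot\psi(\theta_l)$. Each direction is determined by the earlier observations. By induction, the conditional law of $g$ given all these values is Gaussian. Its covariance is the orthogonal projection onto $\{\psi(\theta_1),\dots,\psi(\theta_L)\}^\perp$.

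The coefficient vector of the polynomial $Q$ from Proposition 5.2 lies in this subspace. Therefore $\int\chi Yd\sigma$ is conditionally Gaussian with variance at least

$$
\frac{(\int\chi Q\,d\sigma)^2}{N\|Q\|^2_{L^2(\sigma)}}\ge\frac{c_d}N .
$$

Here we used $0\le Q\le1$, $\int Q\,d\sigma\ge1/2$, and $\sigma\{\chi<c_d\}\le1/4$ for small $c_d$.

Since $\widehat S$ is a function of the observations, with probability at least $3/4$,

$$
|\widehat S-I(g)|\ge\frac{c_d|a_p|}{MN}.
$$

With probability at least $1/2$ this holds together with $\mathcal E$. Averaging over the internal randomness, we find a fixed $g\in\mathcal E$ for which the root mean square error is at least $c_dk^{-p}/(MN)$. By (8), this is the first claim.

**Fixed directions.** Take $Q$ from Proposition 5.2 for the given directions. Let $\nu=(1+|P_Q|)\lambda/Z'$ and $\mu=\nu+P_Q\lambda/Z'$, where $Z'\le2$ normalizes $\nu$. The pairs $(\mu,\nu)$ and $(\nu,\nu)$ produce the same observations. However, $S_1(\nu,\nu)=0$, while

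$$
S_1(\mu,\nu)=\frac{a_1}{Z'\sqrt N}\int Q\,d\sigma\ge\frac{c_d}{k\sqrt N}.
$$

The second claim follows from (8). $\blacksquare$

### 5.2 Optimality of the Rates

Comparing Theorem 5.3 with Theorems 3.1, 4.5 and 4.7 gives the following.

**Corollary 5.4 (Minimax optimality).** For every $d\ge2$ and $L\ge2d$,

$$
\frac{c_d}{\sqrt{\log L}}\,L^{-\frac d{d-1}}\le e_1^{\rm ran}(L,d)\le C_d\,L^{-\frac d{d-1}} .
$$

The supremum of the exponents attainable in all dimensions equals $1$ for $e_p^{\rm ran}$ and $e_p^{\rm val}$ when $p\in\{1,2\}$. It equals $1/2$ for $e_1^{\rm det}$.

Thus, up to a logarithmic factor, $\varepsilon^{-(d-1)/d}$ slices are necessary and sufficient to estimate $SW_1$ within $\varepsilon$. The bound from [9] requires $\varepsilon^{-2(d-1)/(d+1)}$.

## 6. Examples

**Training on Frozen Directions.** Suppose that a generative model is fitted to $\nu$ by minimizing $S_{1,L}(\cdot,\nu)$ over a class $\mathcal M\subset\mathcal P$, with the directions drawn only once. By Theorem 3.1, a minimizer $\widehat\mu$ satisfies

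$$
\mathbb E\,S_1(\widehat\mu,\nu)\le\inf_{\mu\in\mathcal M}S_1(\mu,\nu)+\frac C{\sqrt L}.
$$

The excess error depends neither on $d$ nor on the capacity of $\mathcal M$.

**Stored Slices.** Suppose that each distribution in a collection is stored only through its slices along $L$ shared random directions. The predictions in Theorem 4.5 are built separately for each measure. Each pairwise distance can therefore be estimated from the stored data with error $O(L^{-d/(d-1)})$. The proof uses only the Lipschitz property behind (3), so it covers the sliced version of any one-dimensional discrepancy that is Lipschitz with respect to $W_1$.

## 7. Discussion

**Source of the exponent.** Sampling the residual in (4) contributes a factor $L^{-1/2}$. The bounded total prediction error in Lemma 4.2 contributes a second factor $L^{-1/2}$. Exact knowledge of low-order moments contributes $L^{-1/(d-1)}$. General Lipschitz integrands have no counterpart of the second factor.

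**Remaining gaps.** For $p=1$ the exponent is determined, but a factor $\sqrt{\log L}$ separates the bounds. For $p=2$ the exponent lies between $1+\frac1{d-1}$ and $1+\frac2{d-1}$. For $e_1^{\rm val}$ and $e_1^{\rm det}$ in a fixed dimension, the exponents are determined only to within $1/(d-1)$.

**Computation.** The estimators of Theorems 4.5 and 4.6 use exact slices and manipulate $d$-dimensional densities. The estimator of Theorem 4.7 searches a large net. We claim no gain in running time, and it remains open whether comparable rates can be attained efficiently.

## 8. Conclusion

The optimal error exponent for estimating the sliced $1$-Wasserstein distance from projections is $d/(d-1)$. Independent uniform directions attain it, and choosing directions adaptively does not improve it. The gain over earlier methods comes from using the observed slices to predict the unobserved ones.

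## Appendix A. Quoted Results

**(A1) Caps [23].** For $x\in B$ and $t\ge0$, we have $\sigma\{\theta:\theta\cdot x>t\}\le e^{-dt^2/2}$.

**(A2) Small VC sets [24, 25].** Let $\mathcal A$ be a class of sets with VC dimension at most $V$, each of probability at most $v\le1$. For an i.i.d. sample $(\theta_l)$ and independent random signs $(\varepsilon_l)$,

$$
\mathbb E\sup_{A\in\mathcal A}\Big|\frac1L\sum_{l=1}^L\varepsilon_l\mathbf 1_A(\theta_l)\Big|\le C\sqrt{\frac{Vv\log(e/v)}L}+C\,\frac{V\log(e/v)}L .
$$

**(A3) Jackson's theorem [26].** For $k\ge1$ there is a bounded linear operator $\Pi_k$ from $C[-2,2]$ to the polynomials of degree at most $k$ such that $\|\varphi-\Pi_k\varphi\|_\infty\le C\,\mathrm{Lip}(\varphi)/k$.

**(A4) Max-sliced approximation [27].** If $\mu^n$ is the empirical measure of $n$ independent draws from $\mu\in\mathcal P$, then $\mathbb E\sup_\theta W_1(\mu_\theta,\mu^n_\theta)\le C/\sqrt n$.

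**(A5) Jacobi polynomials [28].** Let $\omega$ be a positive multiple of $(1-t^2)^\alpha$ with $\alpha\ge0$. Every orthonormal polynomial $V$ for $\omega$ satisfies $V(t)^2\omega(t)\sqrt{1-t^2}\le C_\alpha$ on $[-1,1]$.

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** For even $k\ge4$, we have $\|Uw\|_*\ge c_d/k$ and $\big|\int|t|Uw\,dt\big|\ge c_d/k^2$.

*Proof.* Let $\omega=(1-t^2)w$ and $\kappa=k(k+d)$. The Gegenbauer equation reads $(\omega U')'=-\kappa wU$. Hence $V=U'/\sqrt\kappa$ is an orthonormal polynomial for $\omega$, and

$$
\|Uw\|_*=\kappa^{-1/2}\int|V|\,\omega .
$$

By (A5), there is $t_0<1$, depending only on $d$, such that $\int_{-t_0}^{t_0}V^2\omega\ge1/2$ and $|V|\le C_d$ on $[-t_0,t_0]$. Thus $\int|V|\omega\ge c_d$, which proves the first bound.

Since $\omega'=-(d+1)tw$, we have $[\omega(tU'-U)]'=(d+1-\kappa)\,tUw$. Integrating over $[0,1]$ gives

$$
\int|t|\,Uw\,dt=\frac{2w(0)U(0)}{d+1-\kappa}.
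$$

Both $|C_k^{d/2}(0)|=(d/2)_{k/2}/(k/2)!$ and $\|C_k^{d/2}\|_{L^2(w)}$ are of order $k^{d/2-1}$ [22]. So $|U(0)|\ge c_d$, which proves the second bound. $\blacksquare$

**Lemma B.2.** Let $A\subset B$, and let $a:A\to\mathbb R^N$ be $\Gamma$-Lipschitz with $\Gamma\ge2$. Let $g$ be a standard Gaussian vector. With probability at least $7/8$,

$$
|g\cdot a(x)|\le M_0(1+|a(x)|)\quad\text{for all }x\in A,\qquad M_0=C\sqrt{d\log(\Gamma N)} .
$$

*Proof.* Let $\delta=1/(8\Gamma\sqrt N)$, and take a $\delta$-net of $A$ with at most $(3/\delta)^d$ points. By a union bound, with probability at least $15/16$ we have $|g\cdot a(x')|\le M_0|a(x')|$ at all net points $x'$. By Markov's inequality, $|g|\le4\sqrt N$ with probability at least $15/16$. On both events, comparison with the nearest net point gives

$$
|g\cdot a(x)|\le M_0|a(x)|+(M_0+4\sqrt N)\Gamma\delta\le M_0(1+|a(x)|).\qquad\blacksquare
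$$
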